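# Piecewise Rational Functions with Lipschitz Gradient Are Values of Matrix Games

Claude

*Autonomous unpublished manuscript*

Gale, Kuhn, and Tucker [1951, Theorems 6 and 7] expressed problems of linear programming by zero-sum games in whose payoff matrices the data appear linearly. They saw no natural way to extend the second of their constructions. Behind that remark lies a general question: which quantities, and which conditions on the data, can be expressed by the value of such a game?

The purpose of this paper is to show that no convexity is needed. On a bounded set of data, every piecewise rational function with locally Lipschitz gradient is the value of one finite game whose payoffs are affine in the data. On a bounded set, too, every nonempty closed semialgebraic set is the zero set of such a value, and the value can be made at least the square of the distance to the set, whatever the degree and the dimension. Both results are sharp, already in two variables. A Hölder gradient of exponent less than 1 does not suffice in the first, and no power less than 2 serves for all sets in the second. The proofs give no bound on the size of the games.

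## 1. Notation and Introductory Lemmas

The data form a vector $z\in\mathbb R^n$. Lengths and distances are taken in the maximum norm, and $Z=(Z_1,\dots,Z_n)$ denotes a vector of indeterminates. The value in mixed strategies of a matrix game $M$, with the row player maximizing, is $\operatorname{val}M$. A game $M(z)$ of fixed finite size is *affine*, or *polynomial*, if its entries are affine, or polynomial, functions of $z$.

A finite family of nonzero polynomials defines *cells*, on each of which all its members have prescribed nonzero signs. A continuous function on $\mathbb R^n$ is *piecewise rational* if, for some such family, it agrees on each cell with a rational function having no pole there. These rational functions are its *pieces*. For the Tarski–Seidenberg theorem and other standard facts on semialgebraic sets, see Bochnak, Coste, and Roy [1998].

Two algebraic lemmas are needed. The first will produce rational approximations. The second, a division theorem with bounds, is the main tool.

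**LEMMA 1:** *Let $O$ be a local ring with derivations $\partial_i$, acting on the coefficients of polynomials in $\tau$. Let $A,B\in O[\tau]$, where some coefficient of $B$ is a unit. Reduce $A/B$ and the $\partial_i(A/B)$ modulo the maximal ideal, and expand them in Laurent series at $\tau=0$. Then there is an $H\in O$ such that the constant terms are the residues of $H$ and of the $\partial_iH$.*

PROOF: Write $B=B_0+B_1$, where $B_0$ consists of the terms preceding the first unit coefficient. Then $B_1$ is invertible in $O((\tau))$. Put $W=A(B_1-B_0)/B_1^2$. The series $BW-A=-A(B_0/B_1)^2$ and its first derivatives reduce to zero. Hence $W$ and $\partial_iW$ have the same reductions as $A/B$ and $\partial_i(A/B)$. Take for $H$ the constant term of $W$.

Let $E_1,E_2$ be fields with real-valued non-Archimedean absolute values, and let $\iota$ embed a subfield $K$ of $E_1$ in $E_2$. On $E_1\otimes_KE_2$ put

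$$\|h\|=\inf\Big\{\max_l|a_l||b_l| : h=\sum_l a_l\otimes b_l\Big\}.$$

This seminorm is ultrametric and submultiplicative. If $\iota$ is isometric, it is unchanged on passing to the completions of the fields, as one sees by extending the bilinear map $\otimes$ by continuity. We use the following theorem [Poineau, 2013; Ben Yaacov, 2015]:

(M) *If $K$ is algebraically closed and $\iota$ is isometric, then $\|h_1h_2\|=\|h_1\|\|h_2\|$ and $\|a\otimes b\|=|a||b|$.*

**LEMMA 2:** *Let $E_1,E_2$ be algebraically closed, of residue characteristic zero, with a common nontrivially valued subfield $k$. Let $z\in E_1^n$, $w\in E_2^n$, and $d_i=z_i\otimes1-1\otimes w_i$. Let $u=P/Q$, where $P,Q\in k[Z]$ and $Q(z),Q(w)\ne0$. Suppose that $r,\kappa>0$ and that, for every multi-index $\nu$,*

$$|\partial^\nu Q(z)|r^{|\nu|}\le|Q(z)|,\qquad|\partial^\nu P(z)|r^{|\nu|}\le\kappa r|Q(z)|,\qquad|u(w)|\le\kappa r.$$

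*Then, for every $\kappa_1>\kappa$, the element $h=u(z)\otimes1-1\otimes u(w)$ of $E_1\otimes_kE_2$ can be written $\sum d_ig_i$ with all $\|g_i\|<\kappa_1$.*

PROOF: Consider fields $k\subset K\subset E_1$, each furnished with a $k$-embedding $\iota$ in $E_2$, not necessarily isometric. Let $N(K)$ be the infimum of $\max\|g_i\|$ over the representations $h=\sum d_ig_i$ in $T_K=E_1\otimes_KE_2$. It is finite, because $u$ is rational, and it does not increase when $(K,\iota)$ is extended.

Suppose that $N_0=N(k)>\kappa$. A representation over the union of a chain of fields holds already over one of them. So by Zorn's lemma there is a maximal $(K,\iota)$ with $N(K)=N_0$. This $\iota$ is isometric, since otherwise the equations $1=a^m\otimes\iota(a)^{-m}$ would make the seminorm vanish.

We show that $K$ is algebraically closed. Let $K_1$ be a proper finite extension, and let $\iota_j$ be the extensions of $\iota$ to $K_1$. Then $T_K$ is the product of the rings $E_1\otimes_{K_1,\iota_j}E_2$. The corresponding idempotents are $e_j=(1\otimes\iota_j)e$, where $e\in K_1\otimes_KK_1$ is the separability idempotent. We claim that $\|e_j\|\le1$.

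If $\iota_j$ is not isometric, the equations $e_j=e_j\,(a^m\otimes\iota_j(a)^{-m})$ give $\|e_j\|=0$. Otherwise $\|e_j\|\le\|e\|$. After completion, $e$ becomes the separability idempotent $\sum a_l\otimes a_l^*$ of $\hat K_1/\hat K$, where $a_l$ is any basis and $a_l^*$ is its dual under the trace. For any $\epsilon>0$ the basis can be chosen so that

$$\max_l|\lambda_la_l|\le(1+\epsilon)\Big|\sum\lambda_la_l\Big|\qquad(\lambda_l\in\hat K)$$

[Bosch, Güntzer, and Remmert, 1984, Section 2.6]. The $l$th coordinate of $1/a_l^*$ is $\operatorname{Tr}1$, which has absolute value 1. Hence $|a_l||a_l^*|\le1+\epsilon$, and the claim follows.

By maximality, $h$ has in each factor a representation with coefficients of seminorm less than $N_0$. Lifting these and combining them by the $e_j$ gives $N(K)<N_0$, which is false. So $K$ is algebraically closed, and (M) applies to $T_K$.

Let $\delta=\max\|d_i\|$, say $\delta=\|d_1\|$. Suppose first that $\delta<r$. Omitting tensor signs, we have by Taylor's formula

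$$P(w)-P(z)=\sum d_iP_i,\qquad Q(w)-Q(z)=\sum d_iQ_i,$$

with $\|P_i\|\le\kappa|Q(z)|$ and $\|Q_i\|\le|Q(z)|/r$. In particular $|Q(w)|=|Q(z)|$. Since $-h=\sum d_i(P_i-u(z)Q_i)/Q(w)$, we get $N(K)\le\kappa$, a contradiction.

Suppose next that $\delta\ge r$, so that $\|h\|\le\kappa\delta$. If $z_1\in K$ or $w_1\in\iota K$, then $d_1$ is invertible, and again $N(K)\le\kappa$. Otherwise both are transcendental, $\iota$ extends by $z_1\mapsto w_1$, and $T_{K(z_1)}=T_K/(d_1)$. By maximality, $h=\sum d_ig_i$ in $T_K$ with $\|g_i\|<N_0$ for $i\ge2$. Then (M) gives

$$\delta\|g_1\|=\Big\|h-\sum_{i\ge2}d_ig_i\Big\|<\delta N_0.$$

Thus $N(K)<N_0$. This last contradiction proves Lemma 2.

## 2. Representation Problems

Let $\Omega$ be a nonempty bounded subset of $\mathbb R^n$. In the first problem a function $f$ is given. In the second, a nonempty closed semialgebraic set $S$ and an exponent $p$ are given.

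**PROBLEM 1:** *To find an affine game with $\operatorname{val}M(z)=f(z)$ on $\Omega$.*

**PROBLEM 2:** *To find an affine game with $\operatorname{val}M(z)=0$ on $S\cap\Omega$ and $\operatorname{val}M(z)\ge\operatorname{dist}(z,S)^p$ on $\Omega$.*

Theorem 2 solves Problem 1 when $f$ is piecewise rational with locally Lipschitz gradient, and Problem 2 when $p=2$. Theorem 3 shows that these exponents are best possible. Theorem 4 treats unbounded data by polynomial games.

The value of a polynomial game is locally Lipschitz, and it is piecewise rational by the theorem of Shapley and Snow [1950]. The closest earlier work on Problem 1 is that of Ashkenazi-Golan, Solan, and Zseleva [2019]. They proved that every continuous piecewise rational function of one variable is the value of a polynomial game. Theorem 3 shows that this fails in two variables, and Theorems 3 and 4 locate the degree of smoothness at which it is restored in every dimension. For the special case of reducing linear programs to games, see von Stengel [2024] and Adler and von Stengel [2026].

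Problem 2 asks for an error bound. For a polyhedron one may take $p=1$, by the theorem of Hoffman [1952]. For general polynomial systems the exponents of Łojasiewicz type depend on the degree and the dimension [Li, Mordukhovich, Nghia, and Pham, 2015; Basu and Mohammad-Nezhad, 2024]. For example, if $m$ is odd, a polynomial vanishing on the curve $z_2^m=z_1^{m+2}$ cannot dominate, near the origin, a power of the distance lower than the $m$th. Theorem 2 removes this dependence by means of auxiliary unknowns that enter only linearly.

## 3. Duality

The unknown game can be eliminated in favor of an identity in two copies of the data. The idea is that of the factorization theorem of Yannakakis [1991].

**THEOREM 1:** *Let $\varphi,\psi$ be bounded functions on $\Omega$. An affine game with $\varphi\le\operatorname{val}M\le\psi$ exists if, and only if, there is an identity on $\Omega\times\Omega$,*

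$$\varphi(z)-\psi(w)=\sum_{i,l}(z_i-w_i)a_l(z)b_{il}(w)-\sum_kc_k(z)e_k(w),\tag{1}$$

*in which the sums are finite, all the functions are bounded, and $c_k,e_k\ge0$.*

PROOF: Given the game, choose optimal strategies $p(z)$ and $q(w)$ for the two players. Then $\varphi(z)-\psi(w)$ equals

$$p(z)^T[M(z)-M(w)]q(w)-[p(z)^TM(z)-\varphi(z)\mathbf1^T]q(w)-p(z)^T[\psi(w)\mathbf1-M(w)q(w)],$$

which has the form (1).

Conversely, form the vectors $v(z)=(1,\varphi(z),a_l(z),z_ia_l(z),c_k(z))$, and call their coordinates $v_0,v_\varphi,v_l,v_{il},v_k^+$. In their linear span take the polytope defined by $v_0=1$, by $v_k^+\ge0$, and by a cube containing all the $v(z)$. Let $C$ bound the $|b_{il}|$, and maximize over this polytope:

$$G(w)=\max_v\Big(v_\varphi-C\sum_{i,l}|v_{il}-w_iv_l|\Big).$$

The choice $v=v(w)$ gives $G(w)\ge\varphi(w)$. For fixed $w$, (1) is a linear relation among the coordinates of $v(z)$. It therefore holds on the whole span, and gives $G(w)\le\psi(w)$. Finally, $G$ is the value of the game whose rows are the vertices $v$, whose columns are the arrays $\sigma_{il}=\pm1$, and whose payoff is $v_\varphi-C\sum\sigma_{il}(v_{il}-w_iv_l)$. This proves Theorem 1.

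It is enough to establish (1) near each pair of ideal points of $\Omega$, much as in the method of separating ideals of Madden [1989]. Let $\alpha,\beta$ be ultrafilters on $\Omega$, and let $L_1=\mathbb R^\Omega/\alpha$ and $L_2=\mathbb R^\Omega/\beta$. Real sets and functions extend to these real closed fields, and first-order statements about them remain true. Let $V_1,V_2$ be the rings of *finite* elements, that is, of classes of bounded functions. From here to the end of Section 5, $z\in V_1^n$ and $w\in V_2^n$ are the classes of the identity map.

In $V_1\otimes_{\mathbb R}V_2$, let $I$ be the ideal generated by the $d_i=z_i\otimes1-1\otimes w_i$. Let $\Pi$ be the cone of sums of products $a\otimes b$ with $a,b\ge0$. Then $\mathcal N=(I+\Pi)\cap(I-\Pi)$ is an ideal. If a sum of members of $\Pi$ lies in $\mathcal N$, so does each of them. For $a\in V_1$ and $b\in V_2$ write

$$a\sim b\quad\text{if}\quad a\otimes1-1\otimes b\in\mathcal N,$$

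and call $a$, or $b$, *null* if $a\sim0$, or $0\sim b$. The following rules are immediate.

- The relation $\sim$ respects sums and products, and $P(z)\sim P(w)$ for each real polynomial $P$.
- A finite multiple of a null element is null.
- If $a\sim b$, and $a\ge0\ge b$ or $a\le0\le b$, then both are null.

**COROLLARY:** *If $\varphi(z)\otimes1-1\otimes\psi(w)\in I-\Pi$ for every pair $\alpha,\beta$, there is an affine game with $\varphi\le\operatorname{val}M\le\psi$.*

PROOF: Each pair yields an identity (1) on a rectangle $U\times W$ with $U\in\alpha$, $W\in\beta$. Finitely many of these rectangles cover $\Omega\times\Omega$. Otherwise some ultrafilter would contain all their complements, although it contains the rectangle belonging to its two projections. Refine the cover to disjoint rectangles, multiply each identity by the indicator functions of the two sides, and add.

## 4. Comparison at a Fixed Scale

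Throughout this section, $x\in V_1$ and $y\in V_2$ are positive infinitesimals which are the values at $z$ and $w$ of one real polynomial. Thus $x\otimes1-1\otimes y\in I$.

The *order* of $a\in L_1[\sqrt{-1}]$ is

$$\operatorname{ord}a=\sup\{s\in\mathbb Q:|a|\le x^s\}\in[-\infty,\infty].$$

Orders in $L_2[\sqrt{-1}]$ are defined by $y$. On the elements of order greater than $-\infty$, the order obeys the rules of a valuation. Finite elements have nonnegative order, and elements of positive order are finite. *Reduction* will mean reduction of elements of nonnegative order modulo those of positive order.

Let $\mathcal A$ be the ring of polynomials in $Z$ whose coefficients are finite real combinations of rational powers of a further letter $X$. In evaluating at or near $z$ we put $X=x$; at or near $w$ we put $X=y$. Derivatives are taken with respect to $Z$ only.

For rational $t>0$, let $\operatorname{ord}_tP$ be the least order of a coefficient of $P(z+x^tU)$, regarded as a polynomial in $U$. Here $P$ may have any coefficients of order greater than $-\infty$. The number is finite for nonzero $P\in\mathcal A$. It is additive on products, by Gauss's lemma, and so extends to quotients. It is unchanged if $Z$ is translated by a vector of order at least $t$. When it is finite,

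$$\operatorname{ord}P(z+x^t\xi)=\operatorname{ord}_tP\tag{2}$$

for all $\xi\in\mathbb C^n$ outside the zeros of a nonzero polynomial. To see this, divide by the coefficient of greatest modulus and take standard parts.

A nonzero $Q\in\mathcal A$ is *$t$-stable* if $\operatorname{ord}Q(z)=\operatorname{ord}_tQ$. Products of $t$-stable polynomials are $t$-stable. If $u$ has a $t$-stable denominator, that denominator is $s$-stable for all $s\ge t$, and $\operatorname{ord}u(z)\ge\operatorname{ord}_su\ge\operatorname{ord}_tu$.

**LEMMA 3:** *Let $u=P/Q$, where $P,Q\in\mathcal A$ involve only integral powers of $X^{1/q}$. Suppose that $Q$ is $t$-stable, that $\operatorname{ord}Q(w)<\infty$, and that both $\operatorname{ord}_tu$ and $\operatorname{ord}u(w)$ exceed $1+t$. Then*

$$\sum_{j=0}^{q-1}\Big(x^{-j/q}u(z)\otimes y^{j/q}-x^{j/q}\otimes y^{-j/q}u(w)\Big)\in I.\tag{3}$$

PROOF: We first show that, in $L_1\otimes_{\mathbb R[X^{1/q}]}L_2$,

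$$u(z)\otimes1-1\otimes u(w)=\sum_{i,l}d_i\,(a_{il}\otimes b_{il}),\qquad\operatorname{ord}a_{il}+\operatorname{ord}b_{il}>1,\tag{4}$$

with no factor of order $-\infty$.

Let $k_0\subset\mathbb R$ be a countable field containing the real coefficients of $P$ and $Q$, and let $N$ be a large integer. By (2) and its counterpart at $w$, there is a real $\xi$ such that every nonzero polynomial in $k_0[X^{1/q},Z]$ has finite order at both $\tilde z=z+x^N\xi$ and $\tilde w=w+y^N\xi$. Let $E_1$ be the algebraic closure of $k_0(x^{1/q},\tilde z)$ in $L_1[\sqrt{-1}]$, and define $E_2$ likewise. On these fields $e^{-\operatorname{ord}}$ is an absolute value.

For large $N$, Lemma 2 applies to $\tilde z,\tilde w$, with $k=k_0(X^{1/q})$, $r=e^{-t}$, and some $\kappa<e^{-1}$. The shift does not alter the $d_i$ in our tensor product. Taking real parts in each factor, we obtain (4) for the function $u(Z+X^N\xi)$.

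This function differs from $u$ by $X^NP_1/Q_1$, where $Q_1=Q(Z)Q(Z+X^N\xi)$. As $N$ grows, the orders of the coefficients of $P_1,Q_1$ stay bounded below, and those of $Q_1(z),Q_1(w)$ stay bounded above. Also $P_1(z)Q_1(w)-P_1(w)Q_1(z)$ is a combination of the $d_i$ with polynomial coefficients. Hence (4) holds for $X^NP_1/Q_1$ when $N$ is large, and so it holds for $u$.

Now pass to $L_1\otimes_{\mathbb R[X]}L_2$. There (4) holds modulo $x^{1/q}\otimes1-1\otimes y^{1/q}$. This element is annihilated by $\sum_jx^{j/q}\otimes y^{-j/q}$, where $j$ may run through any complete set of residues modulo $q$. Multiplying (4) by that sum expresses the left side of (3) as a sum of terms $d_i(a\otimes b)$ with $\operatorname{ord}a+\operatorname{ord}b>1$. In each term, an integral power of $X$ can be moved across the tensor sign so that both factors have positive order, and hence are finite.

Finally, the $V_i$ and $L_i$ are torsion-free, and therefore flat, over the principal ideal domain $\mathbb R[X]$. So $V_1\otimes_{\mathbb R[X]}V_2$ embeds in $L_1\otimes_{\mathbb R[X]}L_2$, and the identity holds in the former ring. Since $x\otimes1-1\otimes y\in I$, this proves (3).

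Call $z$ and $w$ *$t$-close* if every $t$-stable polynomial that is positive at $z$ is positive at $w$.

**LEMMA 4:** *(a) If $z,w$ are not $t$-close, then $x^s$ and $y^s$ are null for every rational $s>1+t$.*

*(b) Suppose they are $t$-close, and $u=P/Q$ with $P,Q\in\mathcal A$ and $Q$ $t$-stable. Then $\operatorname{ord}Q(w)<\infty$ and $\operatorname{ord}u(w)\ge\operatorname{ord}_tu$. If moreover $P,Q\in\mathbb R[X,Z]$ and $\operatorname{ord}_tu>1+t$, then $u(z)\sim u(w)$.*

PROOF: (a) Take a $t$-stable $P$ with $P(z)>0\ge P(w)$. Multiply it by a power of $X$ so that the smaller of its two orders lies strictly between $1+t$ and $s$. Apply Lemma 3 to $u=P$, choosing $q$ so that $qs$ is also an integer. All $2q$ terms of (3), taken with their signs, belong to $\Pi$. Hence each belongs to $\mathcal N$.

If the smaller order is that of $P(z)$, it follows that $x^{s-j/q}\otimes y^{j/q}\in\mathcal N$ for $0\le j<q$. The choice $j=0$ shows that $x^s$ is null. The choice which makes $s-j/q$ an integer shows that $y^s$ is null. The other case is symmetric.

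(b) We may suppose $Q(z)>0$. The polynomials $Q-X^s$, for $s>\operatorname{ord}Q(z)$, and $X^s\pm P$, for $s<\operatorname{ord}_tP$, are $t$-stable and positive at $z$. They are therefore positive at $w$. So $\operatorname{ord}Q(w)\le\operatorname{ord}_tQ$ and $\operatorname{ord}P(w)\ge\operatorname{ord}_tP$. The last assertion is Lemma 3 with $q=1$.

## 5. Existence

Fix a piecewise rational function $f$ with locally Lipschitz gradient, a nonempty closed semialgebraic set $S$, and a pair $z,w$ as above. One scale will not in general suffice, since a polynomial may be smaller at $z$ than every power of $x$. The successive scales correspond to prime ideals.

Call a prime ideal $\mathfrak p\subset\mathbb R[Z]$ *admissible* if each polynomial outside $\mathfrak p$ has the same nonzero sign at $z$ and $w$ and, at both points, exceeds in absolute value every member of $\mathfrak p$. Let $O$ be the local ring at $\mathfrak p$. By the Jacobian criterion, its maximal ideal has generators $s_1,\dots,s_c\in\mathfrak p$ whose Jacobian matrix has a $c\times c$ minor $J\notin\mathfrak p$. Put

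$$\delta_z=\max_l|s_l(z)|,\qquad\delta_w=\max_l|s_l(w)|,$$

with $\delta_z=\delta_w=0$ and $J=1$ if $c=0$. For every $P\notin\mathfrak p$, the ratios $\delta_z/P(z)$ and $\delta_w/P(w)$ are infinitesimal.

**LEMMA 5:** *For admissible $\mathfrak p$ there are $F\in O$ and a polynomial $D\notin\mathfrak p$, positive at $z$ and $w$, with the following properties. On the ball of radius $\delta_z$ about $z$, the function $g=f-F$ satisfies*

$$|g|\le\delta_z^2/D(z),\qquad|\nabla g|\le\delta_z/D(z),\qquad\operatorname{Lip}\nabla g\le1/D(z).\tag{5}$$

*The same holds with $w$ in place of $z$. If $w\in S$, then $\operatorname{dist}(z,S)^2\le\delta_z^2/D(z)$.*

PROOF: Since $\delta_z/J(z)^2$ is infinitesimal, the quantitative inverse function theorem gives a common zero $z^*$ of the $s_l$ with $|z-z^*|\le C\delta_z/|J(z)|$, where $C$ is real. Within any finite multiple of this distance from $z$, each polynomial outside $\mathfrak p$ changes by an infinitesimal fraction of itself. So it keeps its sign at $z^*$, and it follows that all members of $\mathfrak p$ vanish there.

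Construct $w^*$ likewise. Every real polynomial has the same sign at $z^*$ as at $w^*$, so these points belong to the same semialgebraic sets. The closed set $S$ is a finite union of sets defined by weak inequalities [Bochnak, Coste, and Roy, 1998, Theorem 2.7.2]. Hence $w\in S$ implies $w^*\in S$, and then $z^*\in S$.

Choose a real $\xi$ at which the leading forms of the polynomials defining the cells of $f$ do not vanish. For all sufficiently small $\tau>0$ in $L_1$, the point $z^*+\tau\xi$ lies in one cell, on which $f=P/Q$, say. Along this ray $f$ and $\partial_if$ are rational in $\tau$, with limits $f(z^*)$ and $\partial_if(z^*)$. Apply Lemma 1 to $P(Z+\tau\xi)/Q(Z+\tau\xi)$. It gives an $F\in O$ with the same value and gradient as $f$ at $z^*$. This is a semialgebraic condition on $z^*$, so it holds at $w^*$ also.

Let $Q_0\notin\mathfrak p$ be the denominator of $F$. On the balls about $z$ considered above, $\nabla g$ has Lipschitz constant at most a real multiple of $|Q_0(z)|^{-3}$, and similarly at $w$. Taylor's formula at $z^*$ and $w^*$ now gives all the assertions, with $D$ a small positive multiple of a high even power of $JQ_0$.

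**THEOREM 2** (existence theorem): *Let $\Omega\subset\mathbb R^n$ be bounded.*

*(a) Every piecewise rational function on $\mathbb R^n$ with locally Lipschitz gradient is, on $\Omega$, the value of an affine game.*

*(b) For every nonempty closed semialgebraic set $S$ there is an affine game whose value is zero on $S\cap\Omega$ and at least $\operatorname{dist}(\cdot,S)^2$ on $\Omega$.*

PROOF: We prove, for every pair of ultrafilters, that

$$f(z)\sim f(w),\qquad\text{and }\operatorname{dist}(z,S)^2\text{ is null if }w\in S.\tag{6}$$

The corollary in Section 3 then gives (a), with $\varphi=\psi=f$. It gives (b) with $\varphi=\operatorname{dist}(\cdot,S)^2$, and with $\psi$ equal to $0$ on $S$ and to $\sup_\Omega\varphi$ elsewhere.

If $z$ and $w$ have different standard parts, some affine function has non-infinitesimal values of opposite signs at them. Then $1$ is null, and (6) is trivial. Otherwise the maximal ideal of their common standard part is admissible. For it we may take $F$ in Lemma 5 to be the affine Taylor polynomial of $f$, so that

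$$F(z)\sim F(w).\tag{7}$$

Chains of prime ideals in $\mathbb R[Z]$ are finite. We may therefore take $\mathfrak p$ minimal among the admissible ideals for which some choice in Lemma 5 satisfies (7). By that lemma, (6) holds if $\delta_z^2/D(z)$ and $\delta_w^2/D(w)$ are both null.

*Step 1: choice of scale.* If $\delta_z$ is null, so are all the $s_l(z)$ and $s_l(w)$, and (6) follows. Suppose it is not. Renumber, and change a sign if necessary, so that $s_1(z)=\delta_z$. The polynomials $2s_1\pm s_l$ are at least $\delta_z$ at $z$, so they must be positive at $w$. Thus

$$x=s_1(z)=\delta_z,\qquad y=s_1(w)>\delta_w/2$$

are positive infinitesimals, and Section 4 applies. Polynomials outside $\mathfrak p$ have order zero at both points.

*Step 2: the ratios $s_l/X$.* Let $\mathcal B=\mathbb R[Z,X,s_1/X,\dots,s_c/X]$. Its members are finite at both points, and the derivations $X\partial_i$ preserve it. For $P\in\mathcal B$,

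$$(x\otimes1)\big(P(z)\otimes1-1\otimes P(w)\big)\in I,\tag{8}$$

because this holds for the generators and is inherited by sums and products.

Let $H=P/Q$, where $P,Q\in\mathcal B$, $Q$ has order zero at both points, and $H(z),H(w)$ are finite. Then

$$x^2H(z)/D(z)\sim y^2H(w)/D(w).\tag{9}$$

Indeed, evaluate left factors at $z$ and right factors at $w$. Modulo $I$ we have the following zigzag, in the sense of Isbell [1966]:

$$\frac{x^2H}D\otimes1\equiv\frac{xH}D\otimes y\equiv xH\otimes\frac yD\equiv xP\otimes\frac y{DQ}\equiv x\otimes\frac{yH}D\equiv1\otimes\frac{y^2H}D.$$

Every factor is finite. The third and fourth congruences use (8) to move $Q$ and $P$.

Suppose that some $P\in\mathcal B$ has order zero at one of the points, but does not have the same nonzero sign at both. By (8), $xP(z)\sim yP(w)$. So both are null, and one of them has order 1. Then one of $x^2/D(z)$ and $y^2/D(w)$ is null, and by (9) so is the other. In this case (6) follows.

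We may therefore assume that there is no such $P$. Applying this assumption to $P^{2k}-X$, for all $k$, shows that a member $P$ of $\mathcal B$ of order zero at one point has order zero at the other. Let $O_1\supset O$ be the local ring obtained by inverting these members. Its units have the same sign at both points, and its nonunits have positive order at both.

*Step 3: removal of the part of order two.* Take a finite family $\mathcal P$ of nonzero polynomials in $(Z,\rho)$ whose signs determine the cell of $f$ and the truth of $\operatorname{dist}(Z,S)\le\rho$. Include in it the denominators and nonzero numerators of the pieces of $g$.

For $P\in\mathcal P$, let $m$ be the least order of a partial derivative in $(Z,\rho)$ whose value at $(Z,0)$ lies outside $\mathfrak p$. The derivatives of order $j<m$ then lie in $\mathfrak p^{m-j}O$. This is the Zariski–Nagata criterion; it follows here by applying the derivations dual to $s_1,\dots,s_c$, which exist because $J$ is a unit. Consequently, for generic real $\xi$ with $|\xi|\le1$,

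$$P(Z+\tau X\xi,\tau X)=X^m\sum_jq_j\tau^j,\qquad q_j\in O_1,\quad q_m\text{ a unit}.\tag{10}$$

Put $\tau=X^\epsilon$, with $\epsilon>0$ small and rational. At both points the term with the first unit coefficient dominates the sum. Thus $(z+x^{1+\epsilon}\xi,x^{1+\epsilon})$ and $(w+y^{1+\epsilon}\xi,y^{1+\epsilon})$ give the same nonzero signs to $\mathcal P$, and these signs do not depend on $\epsilon$. If $w\in S$, it follows that $\operatorname{dist}(z,S)\le2x^{1+\epsilon}$.

It follows also that one piece $R$ of $g$ is valid at both shifted points. If $R\ne0$, (10) writes $X^{-2}R(Z+\tau X\xi)$ as $X^e$ times a quotient of polynomials in $O_1[\tau]$, each with a unit coefficient. Its order at $\tau=X^\epsilon$ is $e+O(\epsilon)$, and is nonnegative by (5). So the integer $e$ is nonnegative. In all cases, then,

$$X^{-2}R(Z+\tau X\xi)=A/B,$$

with $A,B$ as in Lemma 1 for the ring $O_1$ and the derivations $X\partial_i$. Let $H\in O_1$ be given by that lemma.

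By (5), at $z$ and for $\tau=x^\epsilon$, the quantities

$$A/B-g(z)/x^2,\qquad X\partial_i(A/B)-\partial_ig(z)/x$$

have order at least $\epsilon$. Now a quotient of this kind whose reduction is nonzero has, for small $\epsilon$, order exactly $\epsilon$ times the order of vanishing of that reduction at $\tau=0$. So the reductions vanish at $\tau=0$. Hence $H(z)-g(z)/x^2$ and $x\,\partial_iH(z)-\partial_ig(z)/x$ have positive order. The same argument holds at $w$. In particular $DH$ is finite at both points, and (9), applied to $DH$, gives

$$x^2H(z)\sim y^2H(w).\tag{11}$$

Put $h=f-F-X^2H$. At both points $\operatorname{ord}h>2$ and $\operatorname{ord}\nabla h>1$. The second derivatives of $X^2H$ belong to $O_1$. They retain nonnegative order under displacements of order greater than 1, since such displacements change members of $\mathcal B$ by elements of positive order. By (5) and the mean value theorem, there is thus a rational $\eta>0$ such that

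$$\operatorname{ord}h(z)\ge2+2\eta,\qquad\operatorname{ord}\nabla h(\zeta)\ge1+\eta\quad\text{for }|\zeta-z|\le x^{1+\eta},\tag{12}$$

and likewise at $w$. We may suppose too that $\operatorname{ord}\operatorname{dist}(z,S)\ge1+\eta$ if $w\in S$.

*Step 4: approximation of the remainder.* Suppose that $t\ge1+\eta$ is rational and that $z,w$ are $t$-close. We construct a quotient $G_t$ of members of $\mathbb R[X,Z]$, with $t$-stable denominator, such that

$$\operatorname{ord}_t\big(G_t-h(z)\big)\ge1+\eta+t,\qquad\operatorname{ord}\big(G_t(w)-h(w)\big)\ge1+\eta+t.\tag{13}$$

Consider the polynomials $P(Z,X^t)$ for $P\in\mathcal P$, together with the denominators and nonzero numerators of the pieces of $h$ and of their first derivatives. Let $q$ be the denominator of $t$. Choose a real $\xi$ with $|\xi|\le1$ so that all these polynomials satisfy (2) at $\omega\xi$ whenever $\omega^q=1$.

Their translates by $X^t\xi$ are $t$-stable, and so have the same signs at $z$ and $w$. As in Step 3, this gives

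$$\operatorname{ord}\operatorname{dist}(z,S)\ge t\quad\text{if }w\in S.\tag{14}$$

It also shows that one piece $R$ of $h$ is valid at both $z+x^t\xi$ and $w+y^t\xi$. By (2) and (12), $\operatorname{ord}_t\partial_iR\ge1+\eta$.

Let $a=R(z+x^t\xi)$. We claim that

$$\operatorname{ord}_t(R-a)\ge1+\eta+t.\tag{15}$$

If not, divide the numerator and denominator of $(R-a)(z+x^tU)$ by their largest coefficients, and reduce. The result is a nonzero rational function of $U$ whose partial derivatives all vanish. In characteristic zero it is a nonzero constant. But its numerator vanishes at $\xi$ and its denominator does not. This proves (15).

Now set

$$G_t=\frac1q\sum_{\omega^q=1}R(Z+\omega X^t\xi).$$

Use the product of the $q$ denominators as denominator; it is $t$-stable. By symmetry, both it and the numerator have real coefficients and only integral powers of $X$. By (15) and invariance under translation, both $G_t-a$ and $G_t-R(Z+X^t\xi)$ have $\operatorname{ord}_t$ at least $1+\eta+t$. By Lemma 4(b), the latter has at least this order at $w$. By (12), so have $a-h(z)$ and $R(w+y^t\xi)-h(w)$. This proves (13).

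Let $t_j=1+\eta+j\eta/2$ for $j\ge0$. As long as $z,w$ are $t_j$-close, (12) and (13) give

$$\operatorname{ord}_{t_0}G_{t_0}\ge2+2\eta>1+t_0,\qquad\operatorname{ord}_{t_j}(G_{t_j}-G_{t_{j-1}})\ge1+\eta+t_{j-1}>1+t_j.$$

By Lemma 4(b) and addition,

$$G_{t_j}(z)\sim G_{t_j}(w).\tag{16}$$

Suppose there is a first $j$ for which the points are not $t_j$-close. By Lemma 4(a), every element of order greater than $1+t_j$ is null. If $j=0$, this applies to $h$ at both points. If $j>0$, it applies to $h-G_{t_{j-1}}$. In either case $h(z)\sim h(w)$, and (7) and (11) give $f(z)\sim f(w)$. If $w\in S$, the order of $\operatorname{dist}(z,S)^2$ is at least $2+2\eta$ in the first case, and at least $2t_{j-1}\ge1+\eta+t_{j-1}$ in the second. So it too is null, and (6) holds.

*Step 5: exclusion of the remaining case.* Suppose the points are $t_j$-close for every $j$. The real polynomials of infinite order at $z$ form a prime ideal $\mathfrak p_1$. It is contained in $\mathfrak p$ and omits $s_1$.

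A polynomial outside $\mathfrak p_1$ is $t_j$-stable for large $j$. It therefore has the same sign, and finite order, at $w$. A member of $\mathfrak p_1$ has $\operatorname{ord}_t\ge t$ for every $t$, so it has infinite order at $w$ by Lemma 4(b). Hence $\mathfrak p_1$ is admissible. Let $F_1$ be given for it by Lemma 5. Then $f-F_1$ and its gradient have infinite order at $z$.

Write $u=F_1-F-X^2H=P/Q$, with $P,Q\in\mathbb R[X,Z]$ and $\mu=\operatorname{ord}Q(z)<\infty$. The value and gradient of $u$ at $z$ differ from those of $h$ by elements of infinite order. So $P-u(z)Q$ vanishes at $z$, its gradient there has order at least $\mu+1+\eta$, and its higher derivatives are finite. For $t\ge\mu+1+\eta$, it follows that $Q$ is $t$-stable and

$$\operatorname{ord}_t\big(u-h(z)\big)\ge1+\eta+t.$$

By (13), Lemma 4(b) applies to $u-G_{t_j}$ for large $j$. With (16) this gives $u(z)\sim u(w)$. With (7) and (11) it gives $F_1(z)\sim F_1(w)$, contrary to the minimality of $\mathfrak p$. The proof of Theorem 2 is complete.

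## 6. Problems Without Solution

In Lemma 3 one unit of order was spent in moving powers of $X$ across the tensor sign. Such a loss cannot be avoided. The obstruction is the one behind the periodicity theorem of Fine and Wilf [1965]: two periods need not interact on an interval shorter than their sum.

Fix $1<\theta<2$. Form a graph on the interval $[0,2]$ by joining points that differ by $1$ or by $\theta$. Every edge joins consecutive points of an orbit of the rotation $s\mapsto s+1$ modulo $1+\theta$. If every half-orbit meets the gap $(2,1+\theta)$, all components of the graph are finite paths. This happens when $\theta$ is irrational. It happens also when $\theta=(m+2)/m$ with $m\ge3$ odd, since the orbits then have spacing $1/m$ and the gap has length $2/m$.

We use the real closed field of Hahn series $\sum a_st^s$, with real coefficients and well-ordered sets of real exponents, in which $t$ is a positive infinitesimal. Write $a\equiv b$ if all exponents of $a-b$ exceed 2.

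**LEMMA 6:** *Let $c>0$. Let $\lambda$ be a positive function on $[0,\infty)$ with $\lambda(0)=1$, such that $\lambda(s+1)=\lambda(s)$ and $\lambda(s+\theta)=c\lambda(s)$ along the edges of the graph. On series with nonnegative exponents put $T(\sum a_st^s)=\sum\lambda(s)a_st^s$. Then, for every polynomial game in two variables,*

$$\operatorname{val}M(t,ct^\theta)\equiv T\big(\operatorname{val}M(t,t^\theta)\big).$$

PROOF: The map $T$ is linear, preserves signs, and fixes 1. So it carries mixed strategies to mixed strategies. Also $T(ta)\equiv t\,Ta$ and $T(t^\theta a)\equiv ct^\theta\,Ta$. Hence $T(P(t,t^\theta)a)\equiv P(t,ct^\theta)\,Ta$ for each polynomial $P$.

Let $v$ be the value at $(t,t^\theta)$. Apply $T$ to the inequalities satisfied there by an optimal strategy of either player. The transformed strategy secures $Tv$ at $(t,ct^\theta)$, up to an error $\equiv0$. The two bounds together prove the lemma.

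**THEOREM 3:** *(a) For each $0<\alpha<1$ there is a piecewise rational function on $\mathbb R^2$, with compact support and with gradient Hölder continuous of exponent $\alpha$, which is not the value of a polynomial game on any neighborhood of the origin.*

*(b) Let $S$ be the curve $z_2^m=z_1^{m+2}$, with $m\ge3$ odd, and let $0<p\le2m/(m+2)$. No polynomial game has a value which, near the origin, vanishes on $S$ and is at least a positive multiple of $\operatorname{dist}(z,S)^p$. In particular, no exponent $p<2$ serves for all sets in Problem 2.*

PROOF: (a) Put $\epsilon=(1-\alpha)/3$, and take an irrational $\theta\in(1,1+\epsilon)$. The component of 0 in the graph is finite. So there are positive integers $a,b$ for which $\gamma=a-b\theta$ lies in $(2-\epsilon,2)$ and outside that component. Choose a rational $\sigma=l/m\in(\theta,1+\epsilon)$ with $a-b\sigma>2-\epsilon$. Let $\chi$ be a piecewise polynomial function of class $C^2$, equal to 0 below $1/2$ and to 1 above 1. Put

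$$f(z)=z_1^az_2^{-b}\,\chi(z_1/z_2)\,\chi(z_2^m/z_1^l)$$

in the open positive quadrant, and $f=0$ elsewhere.

On the support, $z_1^\sigma/2\le z_2\le2z_1$. Thus the support is compact, and $f$ is of class $C^2$ away from the origin. Its derivatives of order $j\le2$ are $O(z_1^{a-b\sigma-j\sigma})$, and hence $O(|z|^{1+\alpha-j})$. Using the bound for $j=2$ when $|z-w|\le|z|/2$, and that for $j=1$ otherwise, we find that $\nabla f$ is Hölder continuous of exponent $\alpha$.

If $f=\operatorname{val}M$ near the origin, the same equation holds over the Hahn field by Tarski's principle. Then $\operatorname{val}M(t,t^\theta)=t^\gamma$. Apply Lemma 6 with $c=1$, and with $\lambda=1$ on the component of 0 and $\lambda=2$ elsewhere. It gives $t^\gamma\equiv2t^\gamma$, which is false.

(b) Take $\theta=(m+2)/m$ and $c=2$. The graph has no cycles, so a function $\lambda$ as in Lemma 6 exists. The point $(t,t^\theta)$ lies on $S$, and therefore $\operatorname{val}M(t,2t^\theta)\equiv0$.

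Near the origin, $S$ is the graph of a Lipschitz function. So for small real $\tau>0$, the distance from $(\tau,2\tau^\theta)$ to $S$ is at least a fixed positive multiple of $\tau^\theta$. Since $p\theta\le2$, the supposed bound would give $\operatorname{val}M(\tau,2\tau^\theta)\ge C\tau^2$ with $C>0$. This semialgebraic inequality would hold at $\tau=t$, a contradiction.

## 7. Programming and Games

Theorem 2(b) can be restated as a result on linear programming. Given $S$ and a bounded $\Omega$, there is a system

$$M(z)q\le0,\qquad q\ge0,\qquad\mathbf1^Tq=1,$$

with coefficients affine in $z$, which for $z\in\Omega$ is solvable exactly when $z\in S$. If a probability vector $q$ satisfies $M(z)q\le\epsilon\mathbf1$, then $\operatorname{dist}(z,S)\le\sqrt\epsilon$. By Theorem 3(b), no higher power of $\epsilon$ can be guaranteed for all $S$.

For example, let $S$ be the closure of the set of solution matrices $D$ of a solvable matrix problem of Gale, Kuhn, and Tucker. Their Theorem 6 tests $D$ by a zero value together with a positivity condition on optimal strategies. On any bounded set of matrices, Theorem 2 gives a game, affine in $D$, whose value alone decides membership in $S$ and bounds the distance to a solution.

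For functions, the restriction to bounded data can be removed if polynomial payoffs are allowed.

**THEOREM 4:** *Every piecewise rational function on $\mathbb R^n$ with locally Lipschitz gradient is, on all of $\mathbb R^n$, the value of a polynomial game.*

PROOF: The bounds for $f$, for $\nabla f$, and for the Lipschitz constant of $\nabla f$ on the ball of radius $r$ are semialgebraic functions of $r$. So they grow at most polynomially. For a large integer $N$, put $\tilde f(u,s)=s^Nf(u/s)$ when $s>0$, and $\tilde f=0$ when $s\le0$. This function is then piecewise rational with locally Lipschitz gradient on $\mathbb R^{n+1}$.

By Theorem 2 it is the value of an affine game $M(u,s)$ on $[-1,1]^{n+1}$. With $\Delta=1+\sum z_i^2$, the game $\Delta^NM(z/\Delta,1/\Delta)$ is polynomial and has value $f(z)$.

*Remark:* The smoothness condition is sufficient, and best possible in the Hölder scale. It is not necessary, since $|z_1|$ is a value. The games are obtained by a compactness argument, and how large they must be is left open.

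## References

- Adler, I., and B. von Stengel [2026]. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930.
- Ashkenazi-Golan, G., E. Solan, and A. Zseleva [2019]. Characterizing the value functions of polynomial games. arXiv:1910.06798.
- Basu, S., and A. Mohammad-Nezhad [2024]. Improved effective Łojasiewicz inequality and applications. *Forum Math. Sigma* 12.
- Ben Yaacov, I. [2015]. Tensor products of valued fields. *Bull. London Math. Soc.* 47.
- Bochnak, J., M. Coste, and M.-F. Roy [1998]. *Real Algebraic Geometry*. Springer.
- Bosch, S., U. Güntzer, and R. Remmert [1984]. *Non-Archimedean Analysis*. Springer.
- Fine, N. J., and H. S. Wilf [1965]. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16.
- Gale, D., H. W. Kuhn, and A. W. Tucker [1951]. Linear programming and the theory of games. Chapter XIX of *Activity Analysis of Production and Allocation*. Wiley.
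- Hoffman, A. J. [1952]. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Isbell, J. R. [1966]. Epimorphisms and dominions. In *Proceedings of the Conference on Categorical Algebra*. Springer.
- Li, G., B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham [2015]. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. arXiv:1509.03742.
- Madden, J. J. [1989]. Pierce–Birkhoff rings. *Arch. Math.* 53.
- Poineau, J. [2013]. Les espaces de Berkovich sont angéliques. *Bull. Soc. Math. France* 141.
- Shapley, L. S., and R. N. Snow [1950]. Basic solutions of discrete games. In *Contributions to the Theory of Games*, Vol. I. Princeton.
- von Stengel, B. [2024]. Zero-sum games and linear programming duality. *Math. Oper. Res.* 49.
- Yannakakis, M. [1991]. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
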